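# Covariance Adaptive Racing without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A race identifies the best of $K$ dependent arms by querying the surviving arms together and discarding any arm that loses a paired test. Saad, Blanchard and Verzelen showed that each arm can be eliminated at the cost of its cheapest comparison, provided that an arm rejected at round $t$ is still queried until round $82t$. We ask whether rejected arms are really needed, and find that the answer depends on the test. For their tests, the plain race satisfies the same bound, for both bounded and Gaussian rewards. This improves its known guarantee by a factor of up to $K$. In the Gaussian case, discarding arms does not even affect the leading constant. In contrast, lowering $K-1$ of the thresholds by one percent preserves correctness but can multiply the cost by order $K$. Two standard confidence sequences also cause polynomial slowdowns, of order $K^{1-o(1)}$ for the normal mixture.

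## 1 Introduction and setting

In best arm identification with fixed confidence, a learner receives $\delta\in(0,1)$ and must find the arm of largest mean with probability at least $1-\delta$. An algorithm that does so on every instance is called $\delta$-sound. We work in the model of Saad, Blanchard and Verzelen [1], where the $K\ge2$ arms may be dependent and several of them may be queried at once.

**Assumption 1.** The reward vectors $(X_{1,t},\dots,X_{K,t})$, $t\ge1$, are i.i.d. Their mean $\mu$ has a unique largest coordinate $i^*$.

**Assumption 2-B.** The rewards belong to $[0,1]$.

**Assumption 2-G.** The reward vector is Gaussian, with unknown and possibly singular covariance.

At round $t$ the learner selects a set $S_t$ of arms and sees $(X_{i,t})_{i\in S_t}$. Its cost is the number of queries $N=\sum_t|S_t|$ made before it stops. We write
$$\Delta_{ij}=\mu_j-\mu_i,\qquad \sigma_{ij}^2=\operatorname{Var}(X_j-X_i).$$
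To treat both cases together, we set $\iota=1$ under Assumption 2-B and $\iota=0$ under Assumption 2-G.

## 2 Motivation and main contributions

When $\mu_j>\mu_i$, the cost of a paired comparison of $i$ and $j$ is governed by $\Lambda_{ij}=\sigma_{ij}^2/\Delta_{ij}^2+\iota/\Delta_{ij}$. Call $j$ a *partner* of $i$ if it minimizes this quantity, and put
$$\Lambda_i=1\vee\min_{j:\,\mu_j>\mu_i}\Lambda_{ij},\qquad H=\sum_{i\ne i^*}\Lambda_i\log(K\Lambda_i/\delta).$$

A partner may be eliminated before it has done its work. For this reason, the algorithm of [1] *oversamples*: an arm rejected at round $t$ remains available for comparisons until round $82t$. Its cost is then of order $H$ at most. Without oversampling, the guarantee in [1] has $\Lambda_{ii^*}$ in place of $\min_j\Lambda_{ij}$.

As noted in [1], the two guarantees can be far apart. Let $Z,Z'$ be independent standard Gaussians, $X_k=kd/K+Z$ for $k<K$, and $X_K=2d+Z'$. Up to logarithms, the guarantees are $K+d^{-2}$ and $Kd^{-2}$ for small $d$.

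In a clinical trial, oversampling means administering a treatment long after it has been shown to be inferior. It also gave no benefit in the simulations of [1], whose authors suggest that the constant could be reduced. We ask instead:

> *Does a race ever need the arms it has rejected, and what property of its tests decides this?*

Our answer has three parts.

1. With the tests of [1] and no oversampling, every suboptimal arm $i$ is eliminated within $O(\Lambda_i\log(K\Lambda_i/\delta))$ rounds (Theorems 4.1 and 5.1).
2. For Gaussian rewards, the total elimination time is, to leading order, no larger than if each arm's partner stayed available for free (Theorem 5.2).
3. For three other $\delta$-sound tests, there are instances on which the plain race costs polynomially more than both $H$ and the oversampled race (Theorem 6.1).

The positive results use the fact that the tests of [1] are exactly transitive on every sample. The other three tests are transitive only approximately, and a chain of eliminations can accumulate the defect.

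## 3 Related work

**Racing.** Hoeffding races [2] and their empirical Bernstein version [3] evaluate arms separately. Paired comparisons appear in [4], and in fully sequential selection with common random numbers [5]. The closest work is [1], from which we take the model, the tests and the benchmark $H$. We also use its ultrametric argument, which bounds the cost of a comparison by adding gaps and standard deviations along a chain. To our knowledge, no bound of order $H$ was known for the plain paired race, and no polynomial gain from oversampling had been exhibited.

**Transitivity.** The order induced by a metric threshold is the classical Bishop–Phelps order. Transitivity of eliminations has been discussed in parallel ranking and selection [6]. It concerns comparisons made on one sample, whereas we must follow eliminations across rounds.

**Confidence sequences and side information.** Our lower bounds concern the normal mixture of Robbins [7] and the stitched boundary of Howard et al. [8]. Other ways of exploiting dependence rely on prior bounds on conditional means [9], on proxies [10] or on low-rank predictions [11].

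## 4 Algorithm and main theorem for bounded variables

Let $\hat\Delta_{ij}(t)$ and $\hat\sigma^2_{ij}(t)$ be the sample mean and the unbiased sample variance of $X_j-X_i$ over the first $t$ rounds. Define
$$\ell_t=\log\frac{2K^2t(t+1)}{\delta},\qquad \alpha_t=\sqrt{\frac{\ell_t}{t-1}},\qquad w_t=\frac{3\alpha_t}{\sqrt2}.$$
We say that $j$ *beats* $i$ at round $t$ if $\hat\Delta_{ij}(t)>\theta_{ij}(t)$. For bounded rewards, the threshold of [1] is
$$\theta_{ij}(t)=w_t\hat\sigma_{ij}(t)+2w_t^2.\tag{1}$$

> **Algorithm 1 (plain race).** Query all arms in rounds 1 and 2, and let $S_3$ be the set of all arms. For $t=3,4,\dots$, while $|S_t|>1$:
>
> 1. Query the arms of $S_t$ jointly.
> 2. Let $S_{t+1}$ consist of the arms of $S_t$ that no arm of $S_t$ beats at round $t$.
>
> Return the remaining arm.

Let $\tau_i$ be the round at which arm $i$ is eliminated. If $i^*$ is returned, then $N=\sum_{i\ne i^*}\tau_i+\max_{i\neq i^*}\tau_i$.

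**Theorem 4.1.** *Under Assumptions 1 and 2-B, run Algorithm 1 with threshold (1). With probability at least $1-\delta$, it returns $i^*$ and*
$$\tau_i\le C\Lambda_i\log(K\Lambda_i/\delta)\quad\text{for all } i\ne i^*,$$
*where $C$ is a numerical constant. In particular, $N\le2CH$.*

**Summary of the proof.** The triangle inequality for $\hat\sigma$ gives
$$\theta_{ik}(t)\le\theta_{ij}(t)+\theta_{jk}(t).\tag{2}$$
At each round, "beats" is therefore a strict partial order, and every eliminated arm is beaten by a survivor. Start from a partner of $i$, and replace it by such a survivor whenever it is eliminated. We call the resulting arms its *heirs*. The danger is that each heir is replaced just before it would beat $i$.

In units of the threshold, the statistic comparing the heir with $i$ is a signal $m$ plus a noise $\xi$. The ultrametric argument gives $m\ge1/3$. The heir is selected for its past luck, so $\xi$ may be large and then decay. Its next reward is nevertheless fresh, so the statistic moves as a martingale plus a drift $(m-\xi)/(2t)$.

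The best of $K$ arms typically has $\xi$ at most about $\sqrt2/3$, which is less than $1/2$. Thus the drift is positive when $m+\xi$ is near 1. By (2), replacements cannot lower the statistic there.

Farther from the threshold the drift may be negative, and we use the potential $m+\frac23\xi$ instead. Its drift is positive. It does not decrease at replacements either, because a new heir can carry different noise only by pointing in a different direction of $L^2$. In that case the triangle inequality is strict by a sufficient margin.

**Remark 1.** The proof yields a very large $C$, partly because $\sqrt2/3$ is so close to $1/2$. Theorem 5.2 addresses the leading constant.

## 5 Main theorems for Gaussian distributions

For Gaussian rewards, the threshold is
$$\theta_{ij}(t)=w_t\sqrt{f(\alpha_t)}\,\hat\sigma_{ij}(t),\qquad f(x)=\begin{cases}1/(1-2x),&x<1/3,\\ \exp(2x^2+1),&x\ge1/3.\end{cases}\tag{3}$$
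The definition in [1] prints $\exp(2x+1)$; we use the form required by its proofs. Inequality (2) still holds.

**Theorem 5.1.** *Under Assumptions 1 and 2-G, the conclusion of Theorem 4.1 holds for Algorithm 1 with threshold (3).*

Now let
$$t_i=\min\{t\ge3:\ t-1\ge\tfrac92\Lambda_i\ell_t\}.$$
For large $\Lambda_i$, this is to first order the round at which a partner would beat $i$ if it were never removed.

**Theorem 5.2.** *For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that the following holds in the setting of Theorem 5.1. With probability at least $1-\delta-\gamma(\delta/K)^{c_\gamma}$,*
$$\sum_{i\ne i^*}\tau_i\le(1+\gamma)\sum_{i\ne i^*}t_i+C_\gamma K\log(K/\delta).$$

The bound is uniform in the number of arms, the means, the covariance and $\delta$. By comparison, oversampling spends $82t_i$ queries on an arm rejected at round $t_i$, unless the race ends first.

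## 6 Lower bounds

Let $L=\log(K^2/\delta)$, and consider three other tests for Gaussian rewards. The last two are given the true variances.

- **(a) A slightly more powerful test.** Fix $\beta\in(0,1/3]$. Use threshold (3), multiplied by $1-\beta$ when $|i-j|=1$.
- **(b) The normal mixture [7].** Use $t\theta_{ij}(t)=\sqrt{(1+v)(2L+\log(1+v))}$, with $v=t\sigma_{ij}^2$.
- **(c) The stitched boundary [8, Theorem 1 and (11)].** Use $t\theta_{ij}(t)=1.7\sqrt{v\,(\log\log(2v)+0.72(L+\log5.2))}$, with $v=1\vee t\sigma_{ij}^2$.

All three races are $\delta$-sound. For (a) this follows from Lemma B.1. For (b) and (c), the cited results state that the centered sum of differences of a given pair ever exceeds the boundary with probability at most $e^{-L}$.

Let $N^+$ be the cost of the race that uses the same test together with the oversampling rule of [1].

**Theorem 6.1.** *Fix $\delta$. For each of these tests there is a sequence of $K$-armed Gaussian instances on which, with probability tending to one as $K\to\infty$, Algorithm 1 satisfies*
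$$\frac{N}{\max(H,N^+)}\ \ge\ \begin{cases}c_\beta K&\text{for (a)},\\ Ke^{-11\sqrt{\log K}}&\text{for (b)},\\ K^{1/120}&\text{for (c)},\end{cases}$$
*where $c_\beta>0$ depends only on $\beta$.*

The order $K$ in (a) is the worst possible, since the ultrametric inequality gives $\Lambda_{ii^*}\le\max_k\Lambda_k$.

Test (a) decides each individual comparison in nearly the same time as test (3). Hence Theorem 5.1 cannot be deduced from constant-factor bounds on individual comparisons, which are what the analysis of oversampling uses.

In (b) and (c), the number of standard errors required for a rejection grows with the variance. Close arms then eliminate one another slightly too early. The hard instances have a rank-one covariance and widely spread variances.

## 7 Conclusion and future directions

The paired races of [1] adapt to the covariance without querying any rejected arm, and small changes of the test can destroy this property. Our proof uses a threshold exceeding $\sqrt{8\log K}$ standard errors, whereas soundness requires only about $\sqrt{2\log K}$. We do not know whether a transitive race can be slow between these values. We also leave open the analogue of Theorem 5.2 for bounded rewards.

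# Supplementary material

## A Notation

Rewards, statistics and the relation "beats" are defined for all arms and rounds, whether or not the arms are queried. Let $\mathcal F_t$ be generated by the first $t$ reward vectors. We keep $S_t$ constant after the race stops.

The sequence $w_t$ decreases, $tw_t$ increases, and
$$tw_t^2\ge\tfrac92\ell_t,\qquad e^{\ell_t/2}\ge Kt,\qquad 0\le\ell_{t+1}-\ell_t\le2/t.$$

**Heirs.** The heirs of an arm $j$ are defined from $J_3=j$. If $J_t\in S_{t+1}$, put $J_{t+1}=J_t$. Otherwise, let $J_{t+1}$ be the first arm of $S_{t+1}$ that beats $J_t$ at round $t$; one exists by (2). Thus $J_t\in S_t$, and $J_{t+1}$ is $\mathcal F_t$-measurable.

**Anchored statistics.** Fix an arm $a$, called the *anchor*. For $k$ with $\sigma_{ak}>0$, put
$$U_t(k)=\frac{X_{k,t}-X_{a,t}-\Delta_{ak}}{\sigma_{ak}},\qquad m_t(k)=\frac{\Delta_{ak}}{w_t\sigma_{ak}},\qquad \xi_t(k)=\frac1{tw_t}\sum_{u\le t}U_u(k),$$
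$$z_t(k)=m_t(k)+\xi_t(k)=\frac{\hat\Delta_{ak}(t)}{w_t\sigma_{ak}},\qquad r_t(k)=\frac{\hat\Delta_{ak}(t)}{\theta_{ak}(t)}.$$
Arm $k$ beats $a$ exactly when $r_t(k)>1$. Let $\rho_{kk'}$ be the standard deviation of $U_1(k')-U_1(k)$.

**Windows.** Fix an integer $R\ge2$ and $\eta\in(0,10^{-3}]$. Let $\varepsilon>0$ be small enough, depending only on $R$ and $\eta$. A *window* is an interval $[T,RT]$, where $T=10^6T_0$ for an integer $T_0$ and $w_T\le\varepsilon$. An arm $k$ is *regular* if $\sigma_{ak}>\iota w_T/\varepsilon$.

In Sections B–E, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the instance, $K$, $\delta$, the window, the round and the outcome. For example, $1/\ell_T=o(1)$, and within a window
$$\frac{w_t}{w_{t+1}}=1+\frac{1+o(1)}{2t},\qquad \frac{tw_t}{(t+1)w_{t+1}}=1-\frac{1+o(1)}{2t}.\tag{4}$$

## B Concentration lemmas

We use Bernstein's inequality in its martingale form. Let $\zeta_1,\dots,\zeta_n$ be martingale differences whose conditional $p$-th absolute moments are at most $\frac{p!}2v_uB^{p-2}$ for all integers $p\ge2$, with $v_u$ and $B$ deterministic. Then
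$$\mathbb P\Big(\max_{t\le n}\sum_{u\le t}\zeta_u>\sqrt{2x\textstyle\sum_uv_u}+Bx\Big)\le e^{-x}.\tag{5}$$
This is [12, Theorem 2.10] applied conditionally, combined with Ville's inequality. If $|\zeta_u|\le b$ and the conditional variances are at most $v_u$, one may take $B=b/3$. For conditionally Gaussian differences, (5) holds with $B=0$.

Let $\mathcal G$ be the event that the following hold for all $t\ge3$ and all arms for which the expressions are defined:
$$|\hat\Delta_{kk'}(t)-\Delta_{kk'}|\le\tfrac23w_t\sigma_{kk'}+\tfrac4{27}\iota w_t^2,\tag{6}$$
$$\begin{cases}|\hat\sigma_{kk'}(t)-\sigma_{kk'}|\le\frac43w_t&\text{if }\iota=1,\\ \sigma_{kk'}^2/f(\alpha_t)\le\hat\sigma^2_{kk'}(t)\le(1+2\alpha_t+2\alpha_t^2)\sigma^2_{kk'}&\text{if }\iota=0,\end{cases}\tag{7}$$
$$\xi_t(k')-\xi_t(k)\le\sqrt{\tfrac23}\,\rho_{kk'}+\frac{4\iota w_t}{9\min(\sigma_{ak},\sigma_{ak'})}\quad\text{for every anchor }a.\tag{8}$$

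**Lemma B.1.** *We have $\mathbb P(\mathcal G)\ge1-\delta/2$. On $\mathcal G$, if $k'$ beats $k$ at round $t$ with threshold (1) or (3), then*
$$\hat\Delta_{kk'}(t)>w_t\sigma_{kk'}+\tfrac23\iota w_t^2\qquad\text{and}\qquad\Delta_{kk'}>\tfrac13w_t\sigma_{kk'}.\tag{9}$$
*In particular, $i^*$ is never beaten on $\mathcal G$. This last conclusion also holds for test (a).*

*Proof.* Each side of (6) fails with probability at most $e^{-\ell_t}$, by (5).

The same is true of each side of (7). In the bounded case, [13, Theorem 10] states that the sample standard deviation of $t$ i.i.d. variables in $[0,1]$ deviates from the true one, in a given direction, by more than $\sqrt{2x/(t-1)}$ with probability at most $e^{-x}$. Apply this to $(X_{k'}-X_k+1)/2$.

In the Gaussian case, take $n=t-1$ and $x=\ell_t$. Each of the events
$$\chi_n^2>n+2\sqrt{nx}+2x,\qquad \chi^2_n<n-2\sqrt{nx},\qquad \chi_n^2<ne^{-1-2x/n}$$
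has probability at most $e^{-x}$. The first two bounds are from [14, Lemma 1]. The third follows from Chernoff's bound $\mathbb P(\chi^2_n\le ny)\le(ey)^{n/2}$.

For (8), apply (5) to $U_u(k')-U_u(k)$ with $x=\frac32\ell_t$. In the bounded case, these variables are at most $4/\min(\sigma_{ak},\sigma_{ak'})$ in absolute value. The failure probability is at most $e^{-\ell_t}/K$ per triple.

Altogether, $\mathbb P(\mathcal G^c)\le3K^2\sum_{t\ge3}e^{-\ell_t}=\delta/2$.

By (7), $\theta_{kk'}(t)\ge w_t\sigma_{kk'}+\frac23\iota w_t^2$. Together with (6), this gives (9). The thresholds of test (a) are at least $\frac23w_t\sigma_{kk'}$, so (6) also gives the last claim. ∎

On $\mathcal G$, for regular $k$ and $t$ in the window, (6) and (7) give
$$|\xi_t(k)|\le\tfrac23+o(1),\qquad\hat\sigma_{ak}(t)=(1+o(1))\sigma_{ak},\qquad r_t(k)=(1+o(1))z_t(k).\tag{10}$$

Fix an anchor, a sequence of heirs and a window. Put $W_t=U_t(J_t)$ if $J_t$ is regular. Otherwise put $W_t=0$, and interpret the corresponding terms in (11) as zero.

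**Lemma B.2.** *There are $c=c(R,\eta)>0$ and an event $\mathcal E\in\mathcal F_{RT}$ with $\mathbb P(\mathcal E^c\mid\mathcal F_{T_0})\le e^{-c\ell_T}$, such that the following hold on $\mathcal G\cap\mathcal E$.*

1. *For all regular $k$ and all $t\in[T,RT]$, we have $\xi_t(k)\le0.475$.*
2. *For all $T\le s<t\le RT$, the sum over $u=s,\dots,t-1$ of each of the following terms has absolute value at most $\eta$:*
$$\frac{W_{u+1}}{(u+1)w_{u+1}},\qquad\frac{W_{u+1}}{uw_u\,(z_u(J_{u+1})\vee\frac12)},\qquad\frac{W_{u+1}^2-\mathbb E[W_{u+1}^2\mid\mathcal F_u]}{u}.\tag{11}$$

*Proof.* Apply (5) with $x=0.503\,\ell_t$ to $\sum_{T_0<u\le t}U_u(k)$, which is independent of $\mathcal F_{T_0}$. For regular $k$, this sum is at most
$$\big(\sqrt{1.006/4.5}+o(1)\big)tw_t\le0.473\,tw_t,$$
except with probability $e^{-0.503\ell_t}\le e^{-0.003\ell_T}/(Kt)$. The union bound over $k$ and $t$ is at most $(1+\log R)e^{-0.003\ell_T}$.

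On $\mathcal G$, inequality (6) and $w_{T_0}=(10^3+o(1))w_T$ bound the sum of the first $T_0$ terms by $T_0w_{T_0}\le0.002\,tw_t$. This gives the first claim.

The terms in (11) are martingale differences, because $J_{u+1}$ is $\mathcal F_u$-measurable. Conditionally on $\mathcal F_u$, the variable $W_{u+1}$ has variance at most 1. In the bounded case, $W_{u+1}^2\le4\varepsilon^2/w_T^2\le T/\ell_T$. In the Gaussian case, $W_{u+1}$ is conditionally standard normal or zero, and $T\ge\ell_T$.

In both cases, (5) therefore applies to each sequence in (11) and to its negative, with $\sum v_u=O(R/\ell_T)$ and $B=O(1/\ell_T)$. Take $x=c'\ell_T$ with $c'=c'(R,\eta)$ small. All partial sums starting at $T$ are then at most $\eta/2$ in absolute value, except with conditional probability $6e^{-c'\ell_T}$.

Let $\mathcal E$ be the intersection of the concentration events obtained from (5). Since $\ell_T$ is large, the prefactors can be absorbed into $c$. ∎

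## C Key lemmas

Both lemmas hold on $\mathcal G\cap\mathcal E$. The first treats heirs far from the threshold.

**Lemma C.1.** *Let $t\in[T,RT]$. Suppose that for every $u\in[T,t]$, each $k\in\{J_u,J_{u+1}\}$ is regular and satisfies $m_u(k)\ge1/3$ and $z_u(k)\le0.96$. Then $t\le e^{165}T$.*

*Proof.* Put
$$F_u(k)=m_u(k)+\tfrac23\xi_u(k)=z_u(k)-\tfrac13\xi_u(k).$$
By (10), the arms in the statement satisfy $|z_u(k)|\le0.96$, $m_u(k)\le2$ and $-0.12\le F_u(k)\le1.19$.

*A replacement does not decrease $F$.* Suppose that $k'=J_{u+1}$ differs from $k=J_u$. Write $\sigma=\sigma_{ak}$, $\sigma'=\sigma_{ak'}$, $\underline\sigma=\min(\sigma,\sigma')$, $z=z_u(k)$ and $z'=z_u(k')$. We have
$$\sigma_{kk'}^2=(\sigma'-\sigma)^2+\sigma\sigma'\rho_{kk'}^2.$$
Since $0.96^2+0.28^2=1$, Cauchy–Schwarz gives
$$\sigma_{kk'}\ge0.96\,|\sigma'-\sigma|+0.28\,\underline\sigma\,\rho_{kk'}.$$
On the other hand, (9) and $|z|,|z'|\le0.96$ give
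$$\sigma_{kk'}+\tfrac23\iota w_u<z'\sigma'-z\sigma\le\underline\sigma\,(z'-z)+0.96\,|\sigma'-\sigma|.$$
Combining these bounds, and then using (8) and $\frac13\sqrt{2/3}<0.28$, we get
$$z'-z>0.28\,\rho_{kk'}+\frac{2\iota w_u}{3\underline\sigma}\ge\tfrac13\big(\xi_u(k')-\xi_u(k)\big).$$
Thus $F_u(J_{u+1})\ge F_u(J_u)$.

*A new observation gives a positive drift.* For $k=J_{u+1}$, (4) yields
$$F_{u+1}(k)-F_u(k)=\frac{m_u(k)-\frac23\xi_u(k)+o(1)}{2u}+\frac23\cdot\frac{W_{u+1}}{(u+1)w_{u+1}}.$$
As $\frac13-\frac23\cdot0.475=\frac1{60}$, the first term is at least $1/(125u)$. Summing over $u$ and using Lemma B.2,
$$1.31\ge F_t(J_t)-F_T(J_T)\ge\tfrac1{125}\log(t/T)-\eta.$$
The claim follows. ∎

Near the threshold we use the exact statistic $r$, because approximation errors could otherwise accumulate over many replacements.

**Lemma C.2.** *Let $T\le s<t\le RT$. Suppose that $J_{s+1},\dots,J_t$ are regular, that $r_s(J_{s+1})\ge0.959$, and that $r_u(J_u)\le1$ for $s<u<t$. Then*
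$$\log r_t(J_t)\ge\log r_s(J_{s+1})+\tfrac1{500}\log(t/s)-2\eta.$$

*Proof. Replacements.* Suppose that $k'$ beats $k$ at round $u$ and that $r=r_u(k)\in[0,1]$. By (2),
$$\hat\Delta_{ak'}=\hat\Delta_{ak}+\hat\Delta_{kk'}\ge r(\theta_{ak}+\theta_{kk'})\ge r\,\theta_{ak'}.\tag{12}$$
Hence $r_u(k')\ge r_u(k)$.

*The numerator.* Let $k=J_{u+1}$, and assume that $r_u(k)\ge0.957$. Write $m,\xi,z$ for its statistics at round $u$, and put $\sigma=\sigma_{ak}$ and $W=W_{u+1}$. By (10) and Lemma B.2, $z\ge0.956$ and $m/z=1-\xi/z\in[0.503,2]$.

The relative increment of $A_u=u\hat\Delta_{ak}(u)=uw_u\sigma z$ is
$$y=\frac{\Delta_{ak}+\sigma W}{A_u}=\frac m{uz}+\frac W{uw_uz}.$$
Lemma B.2, applied to a single term, gives $|y|\le2/u+\eta\le1/2$. Since $uw_u^2\ge\frac92\ell_T$, we also have $y^2=o(1)(1+W^2)/u$. The inequality $\log(1+y)\ge y-y^2$ now gives
$$\log\frac{A_{u+1}}{A_u}\ge\frac{0.503-o(1)(1+W^2)}u+\frac W{uw_uz}.$$

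*The denominator.* Put $Q_u=(u-1)\hat\sigma^2_{ak}(u)$. Let $f_u=1$ in the bounded case and $f_u=f(\alpha_u)$ in the Gaussian case. Then
$$D_u:=u\theta_{ak}(u)=\frac u{u-1}\Big(\sqrt{\tfrac92\ell_uf_uQ_u}+9\iota\ell_u\Big).$$
Within the window, $f_u$ and $u/(u-1)$ are nonincreasing. Moreover, $Q_u=(1+o(1))u\sigma^2$ and
$$0\le Q_{u+1}-Q_u=\tfrac u{u+1}\sigma^2(W-w_u\xi)^2\le\sigma^2\big(W^2+o(1)(1+W^2)\big).$$
Therefore
$$\log\frac{D_{u+1}}{D_u}\le\log\frac{\ell_{u+1}}{\ell_u}+\frac{Q_{u+1}-Q_u}{2Q_u}\le\frac{W^2+o(1)(1+W^2)}{2u}.$$

*Conclusion.* Since $r_u(k)=A_u/D_u$, for small $\varepsilon$ we obtain
$$\log\frac{r_{u+1}(k)}{r_u(k)}\ge\frac{0.5025-0.5005\,W^2}{u}+\frac W{uw_uz}.$$
We argue by induction on $t'\in(s,t]$. Suppose that $r_u(J_{u+1})\ge0.957$ for $s\le u<t'$. Sum the last inequality, using (12) at replacements and Lemma B.2 for the terms in $W$ and $W^2$. This gives
$$\log r_{t'}(J_{t'})\ge\log r_s(J_{s+1})+0.002\sum_{u=s}^{t'-1}\frac1u-2\eta.$$
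In particular, $r_{t'}(J_{t'})\ge0.959\,e^{-0.002}>0.957$. If $t'<t$, then (12) gives $r_{t'}(J_{t'+1})\ge0.957$, and the induction continues. At $t'=t$ we obtain the claim. ∎

## D Proof of Theorems 4.1 and 5.1

Take $R=\lceil e^{190}\rceil$ and $\eta=10^{-3}$, so that $\varepsilon$ and $c$ are numerical constants. Fix $i\ne i^*$ and a partner $j$ of $i$. We use the anchor $i$ and the heirs of $j$.

**One window.** Consider a window with $w_T^2\Lambda_i\le\varepsilon^2$. Then
$$w_T\sigma_{ij}\le\varepsilon\Delta_{ij},\qquad\iota w_T^2\le\varepsilon^2\Delta_{ij}.\tag{13}$$
We claim that $\tau_i\le RT$ on $\mathcal G\cap\mathcal E$. Suppose otherwise, and let $u\in[T,RT]$ and $k\in\{J_u,J_{u+1}\}$.

Arm $k$ is reached from $j$ by replacements made at rounds no later than $u$. Add the second inequality of (9) along this chain, and use (13), the monotonicity of $w$ and the triangle inequality. This gives
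$$\Delta_{ik}\ge\Delta_{ij}>0,\qquad\Delta_{ik}\ge\tfrac13w_u\sigma_{ik}.$$

Since $k\in S_u$ and $i$ survives round $u$, arm $k$ does not beat $i$ at that round. In the Gaussian case, this forces $\sigma_{ik}>0$. In the bounded case, (6), (7) and (13) give
$$w_T^2/\varepsilon^2\le\Delta_{ik}\le\tfrac53w_T\sigma_{ik}+4w_T^2,$$
so $\sigma_{ik}>w_T/\varepsilon$. In both cases, $k$ is regular, $m_u(k)\ge1/3$ and $r_u(k)\le1$.

By Lemma C.1, there is $s\in[T,e^{166}T]$ at which $z_s(J_s)$ or $z_s(J_{s+1})$ exceeds $0.96$. By (10) and (12), $r_s(J_{s+1})\ge0.959$. Lemma C.2 then gives
$$\log r_{RT}(J_{RT})\ge\log0.959+\tfrac{24}{500}-0.002>0.$$
This contradicts $r_{RT}(J_{RT})\le1$ and proves the claim.

**Repetition.** Let $T_1$ be the smallest positive multiple of $10^6$ with $w_{T_1}^2\Lambda_i\le\varepsilon^2$. Then $T_1=O(\Lambda_i\log(K\Lambda_i/\delta))$. Put $T_{n+1}=10^6RT_n$, and let $\mathcal E_n$ be the event of Lemma B.2 for the window $[T_n,RT_n]$.

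The events $\mathcal E_1,\dots,\mathcal E_n$ belong to $\mathcal F_{T_{n+1}/10^6}$. With $n_0=\lceil1/c\rceil$, successive conditioning gives
$$\mathbb P(\mathcal E_1^c\cap\dots\cap\mathcal E_{n_0}^c)\le e^{-\ell_{T_1}}\le\frac\delta{2K}.$$
On $\mathcal G$ and outside this event, $\tau_i\le RT_{n_0}=O(T_1)$. A union bound over $i$, together with Lemma B.1, completes the proof. ∎

## E Proof of Theorem 5.2

Take $R=30$ and $\eta=10^{-4}\gamma$. Let $\Lambda_0$ be large, depending only on $\gamma$, and put $\varepsilon=4/\sqrt{\Lambda_0}$.

Fix $i$ with $\Lambda_i\ge\Lambda_0$. As in [1], let $j$ be a partner of $i$ with the largest mean. Then
$$\sigma_{jk}>\sqrt{\Lambda_i}\,\Delta_{jk}\quad\text{whenever }\mu_k>\mu_j.\tag{14}$$
Indeed, if (14) failed, the triangle inequality would make $k$ a partner as well.

Let $T$ be the largest multiple of $10^6$ not exceeding $t_i/10$. Then $w_T^2\Lambda_i=10+o(1)$, so $[T,RT]$ is a window. On $\mathcal G$, by (9) and (14), arm $j$ can be beaten at round $s$ only if $w_s^2\Lambda_i<9$. This requires $s>T$.

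Apply Lemma B.2 to the heirs of $j$, now with $j$ itself as the anchor. On $\mathcal G$, every heir other than $j$ is regular, by (9) and (14).

Let $t'=\lceil(1+\gamma/4)t_i\rceil$ and $t''=\lfloor(1+\gamma/2)t_i\rfloor$. For $t\in[t',t'']$, we have $\Delta_{ij}\ge(1+\gamma/10)w_t\sigma_{ij}$. Let $\mathcal D$ be the event that
$$\hat\Delta_{ij}(t)\ge\Delta_{ij}-\tfrac\gamma{20}w_t\sigma_{ij}\quad\text{for all }t\in[t',t''].$$
By (5), $\mathbb P(\mathcal D^c)\le e^{-c\ell_T}$, after decreasing $c=c(\gamma)$ if necessary. On $\mathcal G\cap\mathcal D$, arm $j$ beats $i$ throughout $[t',t'']$, whether or not $j$ is still queried.

Suppose that $\mathcal G\cap\mathcal E\cap\mathcal D$ holds and that $\tau_i>t''$. By transitivity, for $t\in[t',t'']$ no arm of $S_t$ equals $j$ or beats $j$. In particular, $j$ was eliminated at a round in $(T,t')$.

Let $s$ be the last round before $t'$ at which $J_{s+1}$ beats $j$. Then $s>T$ and $r_s(J_{s+1})>1$. For $s<u\le t''$, the arm $J_{u+1}$ does not beat $j$ at round $u$, and by transitivity neither does $J_u$. Lemma C.2 gives the contradiction
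$$0\ge\log r_{t''}(J_{t''})\ge\tfrac1{500}\log(t''/t')-2\eta\ge\tfrac{\gamma}{3000}-o(1)-2\eta>0.$$

Let $I$ be the set of arms with $\Lambda_i\ge\Lambda_0$ and $\tau_i>(1+\gamma/2)t_i$. We have shown that
$$\mathbb P(\mathcal G\cap\{i\in I\})\le2e^{-c\ell_T}\le2\big(\delta/(K\Lambda_0)\big)^c,$$
where $c$ does not depend on $\Lambda_0$.

The event of probability $1-\delta$ constructed in Section D is contained in $\mathcal G$, and on it $\tau_i\le Ct_i$ for all $i\ne i^*$. By Markov's inequality,
$$\mathbb P\Big(\mathcal G\cap\Big\{C\sum_{i\in I}t_i>\frac\gamma2\sum_{i\ne i^*}t_i\Big\}\Big)\le\frac{4C}\gamma\Big(\frac\delta{K\Lambda_0}\Big)^c\le\gamma(\delta/K)^c,$$
provided that $\Lambda_0$ is large enough. Finally, Theorem 5.1 bounds the total contribution of the arms with $\Lambda_i<\Lambda_0$ by $C_\gamma K\log(K/\delta)$. ∎

## F Proof of Theorem 6.1

In this section, asymptotic notation refers to $K\to\infty$.

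### F.1 A common construction

Let $(Z_t)$ be i.i.d. standard Gaussians, with running mean $\bar Z_t$. The last $n+1=o(K)$ arms form a *chain*. We relabel them $0,\dots,n$ and set
$$X_{k,t}=x_k(h_k+Z_t),\qquad 0<x_0<\dots<x_n.$$
The other arms, called *bystanders*, are identically zero. For test (a), we disregard the single bystander whose index is adjacent to the chain.

Write $g_k=(\mu_{k+1}-\mu_k)/(x_{k+1}-x_k)$. In each construction below, $h_k$ and $g_k$ are nonincreasing, and
$$h_0=K^{-3},\qquad h_k/2\le g_k\le h_k,\qquad\Gamma:=h_0^2/h_n^2\le2K.$$
In particular, arm $n$ is the unique best arm.

For $k<k'$, the ratio $\hat\Delta_{kk'}(t)/\sigma_{kk'}$ equals $\bar Z_t$ plus a weighted average of $g_k,\dots,g_{k'-1}$. For chain arm $k$ against a bystander, it equals $h_k+\bar Z_t$.

We work on the event that
$$|Z_t|\le L\quad\text{and}\quad\sqrt t\,|\bar Z_t|\le L^{1/4}\quad\text{for all }t\le K^9,$$
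and that the sample variance of $(Z_t)$ satisfies (7). This event has probability $1-o(1)$. For the bound on $\bar Z_t$, applying (5) on dyadic blocks gives failure probability $O(\log K)e^{-\sqrt L/4}$. The other two conditions follow from union bounds. All tests examined below occur by round $K^9$.

In each construction, $\sqrt t\,\theta_{kk'}(t)/\sigma_{kk'}\ge\sqrt L$ whenever $\sigma_{kk'}>0$. It follows that an arm can only be beaten by a better one, and that no arm is beaten before round $L/(2h_0^2)>K^6+1$. Similarly, arm $n$ beats no bystander before round $L/(2h_n^2)$.

We will show that, in the plain race, *no arm $k<n$ beats a bystander while it is present*. This implies the first of the following bounds, and the second follows from the definition of $H$:
$$N\ge\frac{KL}{4h_n^2},\qquad H=O\Big(KLh_0^{-2}+L\sum_kh_k^{-2}\Big).\tag{15}$$

With oversampling, arm $0$ remains available until round $41L/h_0^2$ at least. At round $t=\lceil40L/h_0^2\rceil$, its value of $\sqrt t\,\theta/\sigma$ against a bystander will be at most $6\sqrt L$. It therefore eliminates every bystander by then, and the bystanders contribute $O(KLh_0^{-2})$ to $N^+$.

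### F.2 Test (a)

Let $x_k=2^k$ and $h_k=h_0(1-\beta/4)^k$. Let $n$ be the first index with $h_0^2/h_n^2\ge K$. Then $g_k=(1-\beta/2)h_k$.

The ratio $\theta/\sigma$ is always at least $\frac23w_t\ge\sqrt{L/t}$. For $t\ge K^6$, it is $(1-\beta+o(1))w_t$ for adjacent arms and $(1+o(1))w_t$ for other pairs. Also, $\bar Z_t=o(w_t)$. At $t=\lceil40L/h_0^2\rceil$ we have $tw_t^2=(31.5+o(1))L$, as required in F.1.

Arm $k<n$ cannot be beaten until $(1-\beta)w_t\le(1+o(1))g_k$. Arm $k+1$ beats it as soon as $(1-\beta)w_t\le(1-o(1))g_k$. It is still present at that time, because $g_{k+1}=(1-\beta/4)g_k$.

Throughout the lifetime of arm $k$, we therefore have
$$w_t\ge(1-o(1))\,\frac{1-\beta/2}{1-\beta}\,h_k.$$
Hence arm $k$ beats no bystander, and (15) holds.

The same estimates of the rejection times apply with oversampling. Since $\sum_kh_k^{-2}=O_\beta(h_n^{-2})$, both $H$ and $N^+$ are $O_\beta(Lh_n^{-2})$. This proves (a).

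### F.3 Tests (b) and (c)

For $y=\log(\sigma\sqrt t)\ge0$, both thresholds have the form $\sqrt t\,\theta/\sigma=b(y)$. Respectively,
$$b(y)^2=(1+e^{-2y})\big(2L+\log(1+e^{2y})\big),$$
$$b(y)^2=1.7^2\big(\log(2y+\log2)+0.72(L+\log5.2)\big).$$
Put $\phi=\log b$. Direct differentiation shows that, for large $K$ and all $y\ge L$,
$$L\le b(y)^2\le5y,\qquad\frac1{2y^2}\le\phi'(y)\le\frac1y,\qquad-\tfrac12\phi'(y)\le\phi''(y)\le0.\tag{16}$$

**The instance.** We will choose $M,Y\le K^{1/3}$ tending to infinity, and $0<p\le\frac18\log M$. Set
$$n=\lceil MY\rceil,\qquad y_k=2L+\frac kM,\qquad x_k=e^{y_k},$$
$$h_k=h(y_k),\qquad h(y)=K^{-3}\Big(\frac{b(5L)}{b(y+3L)}\Big)^p.$$
Every nonzero $\sigma_{kk'}$ is at least $x_0/M\ge e^L$, so (16) applies. Since $\frac12\log K^9\le3L$, it gives both threshold bounds required in F.1.

We have $\mu_k=\mu(x_k)$, where $\mu(x)=x\,h(\log x)$. With $h$ evaluated at $\log x$ and the derivatives of $\phi$ at $\log x+3L$,
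$$\mu'(x)=h\,(1-p\phi'),\qquad x\mu''(x)=-ph\,\big(\phi'(1-p\phi')+\phi''\big).$$
For $x\ge x_0$ we have $p\phi'\le1/80$, so $\mu$ is increasing and concave there. Put $\kappa_k=\phi'(y_k+3L)$. Then $h_{k+1}\ge(1-p\kappa_k)h_k$, and
$$h_k\ge g_k\ge\mu'(x_{k+1})\ge(1-2p\kappa_k)h_k.\tag{17}$$

**The chain is eliminated in order.** If $k'$ beats $k+1$ at some round, then $k'-1$ beats $k$ at the same round. Indeed, the second pair has a larger slope by concavity, the same noise $\bar Z_t$, and a smaller standard deviation, hence a smaller value of $b$. By induction, the surviving chain arms always form an interval ending at $n$.

**No arm $k<n$ beats a bystander.** Let $k\in S_{t+1}$ with $K^6\le t<K^9$. Arm $k+1$ was present at round $t$ and did not beat $k$. Since $x_{k+1}-x_k\le x_k/\sqrt M$,
$$\sqrt t\,(g_k+\bar Z_t)\le b_-:=b\big(y_k+\tfrac12\log(t/M)\big).$$
In particular, $\sqrt t\,g_k\le(1+o(1))b_-$. By (17), $\sqrt t\,(h_k-g_k)\le3p\kappa_kb_-$.

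One further observation changes $\sqrt t\,(h_k+\bar Z_t)$ by at most $2L/K^3$. Hence
$$\sqrt{t+1}\,(h_k+\bar Z_{t+1})\le b_-\big(1+\tfrac38\kappa_k\log M\big)+2L/K^3.$$
By concavity of $\phi$, the threshold against a bystander satisfies
$$b\big(y_k+\tfrac12\log(t+1)\big)\ge b_-\big(1+\tfrac12\kappa_k\log M\big).$$
By (16), $\kappa_k\ge1/(2K^2)$, so the threshold is the larger of the two quantities for large $K$. This proves (15).

**Choice of parameters.** With oversampling, arm $n$ beats every other chain arm by round $O(b(y_n+3L)^2h_n^{-2})$. Together with F.1, this gives, for a numerical $c>0$,
$$\frac N{\max(H,N^+)}\ge c\,\min\Big\{\Gamma,\ \frac{KL}{n\,b(y_n+3L)^2}\Big\},\qquad\Gamma=\Big(\frac{b(y_n+3L)^2}{b(5L)^2}\Big)^p.$$

For (b), put $q=\sqrt{\log K}$, $M=e^{8q}$ and $Y=7Le^q$. Then $b(y_n+3L)^2/b(5L)^2\ge e^q$, so we can choose $p\le q$ with $\Gamma=K$. The second term in the minimum is of order $K/(Le^{10q})$. The ratio therefore exceeds $Ke^{-11q}$ for large $K$.

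For (c), put $M=Y=K^{1/3}$ and $p=\frac1{24}\log K$. Then
$$\frac{b(y_n+3L)^2}{b(5L)^2}\longrightarrow\frac{1.44+1/3}{1.44}=e^{0.208\ldots}.$$
Thus $\Gamma=K^{a+o(1)}$ with $a=0.0086\ldots>1/120$. The second term in the minimum is of order $K^{1/3}$. This proves (c). ∎
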